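# UNIVERSAL RANDOM VARIATE GENERATION FROM FOURIER COEFFICIENTS OR MOMENTS, WITH GUARANTEED ACCURACY

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.**

An arbitrary distribution on the $d$-dimensional torus is given through its Fourier coefficients, without error bounds or smoothness information. We construct a generator whose output lies, with probability one, within a prescribed distance $\varepsilon$ of a variate having exactly that distribution. For fixed $d$, the probability that it requests a frequency beyond $t/\varepsilon$ is at most $\exp(-t+O(t^{2/3}))$, uniformly over all distributions and all $\varepsilon\in(0,1]$. The coefficient of $t$ cannot be improved uniformly in $\varepsilon$, and no generator whose output law is linear in the distribution has an exponential tail bound valid for all distributions. We also give generators that reveal one exact variate to ever higher accuracy. The generators extend to distributions on a known cube that are given through their moments. Cost is measured by the coefficients or moments requested.

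**MATHEMATICS SUBJECT CLASSIFICATIONS:** 65C10, 42A10, 44A60.

**KEYWORDS AND PHRASES.** Random variate generation. Series method. Fourier coefficients. Moment problem. Wasserstein distance. Lower bounds.

## 1. INTRODUCTION.

Devroye (1989) showed that a random variate can be generated from a random but finite number of Fourier coefficients or moments. His algorithms need a density, together with explicit bounds on the error of its expansion. He identified the need for these bounds as perhaps the main weakness of the method, and expressed hope for a universal algorithm. In this paper we give generators that use the coefficients and nothing else. They apply to every distribution on the torus, whether atomic, singular or absolutely continuous.

One concession is unavoidable. No algorithm that is valid for all smooth densities can return the variate itself after finitely many coefficients (Theorem 5B). We therefore adopt the criterion of Devroye and Gravel (2020), called $\varepsilon$-strong simulation by Beskos, Peluchetti and Roberts (2012): the output must be within $\varepsilon$ of an exact variate with probability one. In particular, a region far from the support must never be visited, although finitely many coefficients cannot in general show that it carries no mass.

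Let $N$ be the highest frequency requested. Our main result, Theorem 3, is that every distribution can be moved by at most $\varepsilon$ to a density with a series expansion whose error bounds are known in advance. Devroye's series method then applies, and gives
$$\mathbf P\{\varepsilon N>t\}\le \exp(-t+Ct^{2/3})\qquad(t\ge1,\ 0<\varepsilon\le1),$$
where $C$ depends on the dimension only. By Theorem 5, for every generator and every $t\ge1$, this probability is at least $ct^{-3/2}\exp(-(1+\varepsilon^2)t)$ for some distribution. The expected number of coefficients is $O(\varepsilon^{-d})$, which is also the best possible order.

The series has to be nonlinear in the distribution, because a linear generator cannot have a uniform exponential tail (Theorem 5C). We write the distribution as a sum of Laplacians of trigonometric polynomials, and clip each polynomial at an exponentially small level. This changes the terms drastically, but it preserves positivity and moves no mass farther than $\varepsilon$.

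A single exact variate can also be refined on demand. On the circle, this can be done with the optimal exponent at all accuracies (Theorem 2). In any dimension, it can be done with the optimal order of expected cost (Theorem 1), or with a nearly optimal exponent along a geometric sequence of accuracies (Theorem 4). Moments are treated in section 7.

Freer and Roy (2012) proved that a distribution on a cube is computable from its moments. The existence of some generator follows from this, without a cost estimate. It is also known that the moments or coefficients up to order $n$ determine a distribution to within $O(1/n)$ in *mean* transport distance. See Kong and Valiant (2017), Catala, Hockmann, Kunis and Wageringel (2024), and, for sharp bounds on the circle, Slipantschuk, Herwig, Junge and Koltai (2026). Borda and Cuenin (2025) bound the *maximal* transport distance, assuming lower bounds on the measures. Without assumptions of this kind, no fixed number of coefficients suffices (Theorem 5A). Our kernels are classical, and the exponent is the one that Eremenko and Yuditskii (2007) obtain for the approximation of the sign function. The main new step is to attain it in every dimension with a generator that never fails.

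As in Devroye (1989), we assume exact real arithmetic and a source of iid uniform variates. Constants and theta factors that do not depend on the distribution are regarded as known. We do not count arithmetic operations. The letters $C$ and $c$ denote positive constants that depend on $d$ only and may change from line to line.

## 2. THE MODEL AND THE BASIC TOOLS.

Let $\mathbb T^d=\mathbb R^d/(2\pi\mathbb Z)^d$, with the Euclidean distance, and write $A^r$ for the closed $r$-neighborhood of a set $A$. A probability measure $\mu$ on $\mathbb T^d$ has **Fourier coefficients**
$$c_k=\int e^{-ik\cdot x}\,\mu(dx),\qquad k\in\mathbb Z^d .$$
An algorithm may request them adaptively and in any order. We write $N$ for the largest Euclidean length $|k|$ requested. Throughout, $0<\varepsilon\le 1$.

An **$\varepsilon$-generator** halts with probability one for every $\mu$, and its output $Y$ can be coupled with a variate $X$ of law $\mu$ so that $\operatorname{dist}(X,Y)\le\varepsilon$ almost surely. By Strassen (1965, Theorem 11), such a coupling exists if and only if
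$$\mathbf P\{Y\in A\}\le\mu(A^\varepsilon)\quad\text{for all closed }A. \tag{1}$$

An **exact generator** with accuracies $\varepsilon_i\downarrow0$ produces $Y_0,Y_1,\ldots$, each after finitely many requests. For every $\mu$, these converge almost surely to a variate $X$ of law $\mu$, and $\operatorname{dist}(X,Y_i)\le\varepsilon_i$ for all $i$. We write $N_i$ for the value of $N$ when $Y_i$ is returned.

Suppose that $0\le f\le g$, where $g$ is integrable and $\int f>0$. Suppose also that $|f-S_n|\le R_n$ for $n\ge n_0$, and that $R_n\to0$ pointwise.

```
The series method.
repeat
  generate X with density proportional to g, and U uniform on [0,1].
  V ← U g(X), n ← n_0
  while |S_n(X) − V| ≤ R_n(X) do n ← n + 1
until V < S_n(X)
return X
```

**LEMMA 1** (after Devroye, 1989). *The output has density $f/\int f$. The probability that the index ever exceeds $n$ is at most $2\int R_n/\int f$.*

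PROOF. The inner loop halts unless $V=f(X)$. On exit, $V<S_n(X)$ if and only if $V<f(X)$, so this is the rejection method. One trial goes beyond $n$ with probability at most $2\int R_n/\int g$, and the expected number of trials is $\int g/\int f$. Apply Wald's equation. □

It is often convenient to magnify the torus by $1/\varepsilon$, so that the required accuracy becomes $1$. We call this the **rescaled torus**, and regard $\mu$ as a periodic measure on $\mathbb R^d$. If $|\Gamma(x)|\le C(1+|x|)^{-d-1}$, then $\Gamma*\mu$ is periodic, and its integral over one period is $\int\Gamma$. We say that a continuous $\Gamma$ has **bandwidth** $t$ if its Fourier transform $\widehat\Gamma(\xi)$ vanishes for $|\xi|>t$. In that case,
$$(\Gamma*\mu)(x)=\Big(\frac{\varepsilon}{2\pi}\Big)^d\sum_{\varepsilon|k|\le t}\widehat\Gamma(\varepsilon k)\,c_k\,e^{i\varepsilon k\cdot x}.$$
This is a Fourier sum with theta factors $\widehat\Gamma(\varepsilon k)$.

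We fix two kernels of bandwidth $1$. Take a nonzero, nonnegative, smooth radial function supported in $\{|\xi|\le1/2\}$, and let $\widehat\omega$ be its convolution square, normalized so that $\widehat\omega(0)=1$. Then $\omega$ is a radial probability density in the Schwartz class. At radius $r$ it is a positive multiple of $\int\widehat\omega(\xi)\cos(r\xi_1)\,d\xi$, so it is positive and nonincreasing for $0\le r\le1$.

Next, let $\kappa\in(0,1/2)$ be a constant depending on $d$ only, to be fixed in section 5. Let $\Lambda$ be a large multiple of $\omega*(1+|x|^2/R^2)^{-(d+1)/2}$, with $R$ large. Then
$$\max\{\omega(x),(1+|x|)^{-d-1}\}\le\Lambda(x)\le C(1+|x|)^{-d-1},\qquad |\nabla\Lambda|+|\Delta\Lambda|\le\kappa\Lambda. \tag{2}$$
The **envelope** $m=\Lambda*\mu$ is a positive trigonometric polynomial with $\int m\le C$. It uses only the coefficients with $\varepsilon|k|\le1$. Once they are known, variates with density proportional to $m$, or to its restriction to a ball, can be obtained by rejection from the uniform density.

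## 3. EXACT VARIATES: FIRST A LINEAR ALGORITHM.

Our first generator removes noise one layer at a time, as in diffusion samplers (Sohl-Dickstein, Weiss, Maheswaranathan and Ganguli, 2015). Here the noise is bounded, and each step is exact.

**THEOREM 1.** *There is an exact generator on $\mathbb T^d$ with accuracies $2^{-i}$ such that for all $\mu$, $i\ge0$, $t\ge1$ and $r>0$,*
$$\mathbf P\{2^{-i}N_i>t\}\le C_r\,t^{-r},$$
*where $C_r$ depends on $r$ and $d$ only. In particular, the expected number of coefficients requested up to $Y_i$ is $O(2^{id})$.*

PROOF. Let $X$ have law $\mu$, let $\zeta_j$ be uniform on the ball of radius $2^{-j}$, all independent, and put
$$Y_i=X+\sum_{j>i}\zeta_j.$$
Then $\operatorname{dist}(X,Y_i)\le2^{-i}$. Since $Y_{i-1}=Y_i+\zeta_i$, the sequence is a Markov chain in either direction. It suffices to simulate it in the order $Y_0,Y_1,\ldots$.

Let $\beta$ be the density of $\sum_{j\ge1}\zeta_j$. It has compact support. Its Fourier transform is an infinite product whose factors are bounded by $1$ and are each $O(1/|\xi|)$, so $\beta$ is smooth. Let $\chi$ be a smooth radial function equal to $1$ for $|\xi|\le1/2$ and to $0$ for $|\xi|\ge1$. Define $\widehat\beta_n(\xi)=\widehat\beta(\xi)\chi(\xi/n)$. Every derivative of $\widehat\beta-\widehat\beta_n$ has $L_1$ norm $O(n^{-r})$ for all $r$. Hence $|\beta-\beta_n|\le a_n\Lambda$, where $a_n=O(n^{-r})$ for all $r$.

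At step $i$, use the rescaled torus with $\varepsilon=2^{-i}$. There $Y_i$ has density $p=\beta*\mu$. Given $Y_{i-1}=y$, its density is proportional to the restriction of $p$ to the unit ball $B_y$ centered at $y$. Apply the series method on $B_y$, with
$$g=Cm,\qquad S_n=\beta_n*\mu,\qquad R_n=a_nm.$$
Given $y$, the index exceeds $n$ with probability at most $2a_n\int_{B_y}m\big/\int_{B_y}p$. The density of $Y_{i-1}$ at $y$ is the average of $p$ over $B_y$. So the unconditional probability is at most $2a_n\int m\le Ca_n$.

For $i=0$, the same holds with $B_y$ replaced by the whole torus. Summing over the steps,
$$\mathbf P\{N_i>t2^i\}\le C\sum_{j=0}^i a_{\lfloor t2^{i-j}\rfloor}\le C_r\,t^{-r}.\qquad\square$$

## 4. THE CIRCLE: INVERSION WITH THETA FACTORS.

For exponential tails we need sharper kernels, which we define in any dimension. Let $B$ be the unit ball, and put $b(x)=\sqrt{1-|x|^2}$. For $t\ge1$, define
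$$Z_t=\int_Be^{tb}\omega,\qquad K_t=\frac{e^{tb}\,\omega\,1_B}{Z_t},\qquad L_t=\frac{(2\cosh(tb)-\gamma_t)\,\omega}{Z_t},$$
where the constant $\gamma_t$ makes $\int L_t=1$. Outside $B$, $\cosh(tb)$ means $\cos(t\sqrt{|x|^2-1})$. The function $\cosh(tb)$ goes back to Dolph (1946) and van der Maas (1954), and $e^{tb}$ is the kernel of Barnett, Magland and af Klinteberg (2019).

Since $1-|x|^2\le b\le1-|x|^2/2$ on $B$, we have
$$c\,t^{-d/2}e^t\le Z_t\le C\,t^{-d/2}e^t,\qquad \int|x|^2K_t\le C/t. \tag{3}$$
Since $|2\cosh(tb)-e^{tb}1_B|\le2$ everywhere, we have $|\gamma_t|\le 2$ and
$$|L_t-K_t|\le4\omega/Z_t. \tag{4}$$
Finally, $\cosh(t\sqrt{1-z\cdot z})$ is entire on $\mathbb C^d$, and $|\operatorname{Re}\sqrt{1-z\cdot z}|\le1+|\operatorname{Im}z|$. By the Paley–Wiener theorem, $L_t$ has bandwidth $t+1$. Thus $K_t$ is local, $L_t$ uses finitely many coefficients, and the two are exponentially close.

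In the rest of this section $d=1$, and we do not rescale. Let $F$ be the right-continuous distribution function of the periodic measure $\mu$, with the additive constant chosen so that $F(x)-x/2\pi$ has mean zero. Then $F(x+2\pi)=F(x)+1$ and $|F(x)-x/2\pi|\le1$. If $U$ is uniform on $[0,1]$, then
$$X=\inf\{x:F(x)\ge U\}$$
has law $\mu$ modulo $2\pi$. For $n\ge2$, put $h=\varepsilon/n$, $\rho=\varepsilon-h$, and
$$F_n(y)=\frac y{2\pi}+\sum_{k\ne0}\widehat L_n(\rho k)\frac{c_ke^{iky}}{2\pi ik},\qquad R_n(y)=\frac C{Z_n}\int_{\mathbb R}\Lambda\Big(\frac{y-x}\rho\Big)\mu(dx).$$
Both use only frequencies $|k|\le(n+1)/\rho\le(n+4)/\varepsilon$.

```
Inversion on the circle.
[NOTE: the same U is used for every accuracy ε.]
n ← 1
repeat n ← n + 1, h ← ε/n
until |U − F_n(y)| > R_n(y) for all multiples y of h in [−4π, 6π]
find adjacent grid points y, y + h with F_n(y) < U < F_n(y + h).
return y
```

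**THEOREM 2.** *Let $d=1$. For every $\mu$ and $\varepsilon$, the output is almost surely within $\varepsilon$ of $X$, and*
$$\mathbf P\{\varepsilon N>t\}\le C\,t^{3/2}e^{-t}\qquad(t\ge1).$$

PROOF. We have $F_n(y)=\int F(y-\rho v)L_n(v)\,dv$. Let $G_n(y)$ be the same integral with $K_n$ in place of $L_n$, so that
$$F(y-\rho)\le G_n(y)\le F(y+\rho).$$
Put $D(v)=\int_{-\infty}^v(L_n-K_n)$. By (4), and because $L_n-K_n$ has integral zero, $|D|\le C\Lambda/Z_n$. Integration by parts gives
$$|F_n(y)-G_n(y)|=\Big|\int_{\mathbb R}D\Big(\frac{y-x}\rho\Big)\mu(dx)\Big|\le R_n(y).$$

On exit from the loop, $U-F_n$ and $U-G_n$ therefore have the same sign at every grid point. Also, $G_n<0$ at the first grid point and $G_n>1$ at the last. So the required $y$ exists, and $F(y-\rho)<U<F(y+h+\rho)$. This implies $|X-y|\le\varepsilon$.

Stage $n$ fails with probability at most $2\sum_yR_n(y)$. The grid points and their translates by multiples of $2\pi$ put at most $Cn$ points in any interval of length $\rho$, counted with multiplicity. By (2) and (3),
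$$\sum_yR_n(y)\le Cn/Z_n\le Cn^{3/2}e^{-n}.$$
For $t\ge6$, take $n=\lfloor t\rfloor-4$. Smaller $t$ are covered by increasing $C$. □

## 5. THE TORUS: A CLIPPED SERIES.

Inversion relies on the order of the real line. In higher dimensions we return to the series method. The functions $L_t*\mu$ cannot serve as its partial sums, because they change with $t$ by far more than $e^{-t}$. We modify them so that the changes become small.

### 5.1. The construction.

We work on the rescaled torus. Let $t_j=j^3$. In this section, $K_j$, $L_j$ and $Z_j$ denote the quantities of section 4 with $t=t_j$.

Let $\Gamma$ be radial, with $\int\Gamma=0$ and $|\Gamma(x)|\le a(1+|x|)^{-d-3}$. Its **potential** is the radial function
$$(\mathcal I\Gamma)(r)=\int_r^\infty u^{1-d}\int_u^\infty\Gamma(v)\,v^{d-1}\,dv\,du .$$
The inner integral also equals $-\int_0^u\Gamma(v)v^{d-1}dv$. It follows that $\mathcal I\Gamma$ has a Lipschitz gradient, and that
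$$\Delta\mathcal I\Gamma=\Gamma\ \text{ a.e.},\qquad|\mathcal I\Gamma|+|\nabla\mathcal I\Gamma|\le Ca(1+|x|)^{-d-1}. \tag{5}$$

Define
$$f_j=L_j*\mu,\qquad q_j=\mathcal I(L_j-L_{j+1})*\mu,\qquad\tau_j=\frac{e^{j^2}}{Z_j}\,m .$$
By (5), $\mathcal I(L_j-L_{j+1})$ has bandwidth $t_{j+1}+1$, and $\Delta q_j=f_j-f_{j+1}$. Thus the telescoping series $f_J-\sum_{j\ge J}\Delta q_j$ converges weakly to $\mu$. We now clip $q_j$ at the level $\tau_j$.

Let $\Psi$ be a convex $C^2$ function with $\Psi=0$ on $(-\infty,1]$ and $\Psi'=1$ on $[2,\infty)$. To be specific, take $\Psi''(z)=6(z-1)(2-z)$ on $[1,2]$. Then $\psi(z)=z-\Psi(z)$ equals $z$ for $z\le1$ and $3/2$ for $z\ge2$. The **clipped series** and its partial sums are
$$s=f_J-\sum_{j\ge J}\varphi_j,\qquad S_n=f_J-\sum_{J\le j<n}\varphi_j,\qquad\text{where }\ \varphi_j=\Delta\big[\tau_j\,\psi(q_j/\tau_j)\big].$$
With $z=q/\tau$, the chain rule gives
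$$\Delta[\tau\Psi(z)]=\Psi'(z)\,\Delta q+\big(\Psi(z)-z\Psi'(z)\big)\Delta\tau+\Psi''(z)\,\frac{|\nabla q-z\nabla\tau|^2}{\tau}, \tag{6}$$
and likewise for $\psi$. So $S_n(x)$ is an explicit expression in the coefficients with $\varepsilon|k|\le n^3+1$.

**THEOREM 3.** *There are constants $J$ and $C$, depending on $d$ only, such that the following hold for every $\mu$ and every $\varepsilon\in(0,1]$.*

A. *The function $s$ is a continuous probability density on the rescaled torus, and $\int_As\le\mu(A^1)$ for all closed $A$.*

B. *We have $s\le g=Cm$, and $|s-S_n|\le R_n=Cn^{30}\tau_n$ for all $n\ge J$.*

C. *The series method with these $g$, $S_n$ and $R_n$, followed by multiplication of the output by $\varepsilon$, is an $\varepsilon$-generator. It satisfies*
$$\mathbf P\{\varepsilon N>t\}\le\exp(-t+Ct^{2/3})\qquad(t\ge1),$$
*and the expected number of coefficients requested is at most $C\varepsilon^{-d}$.*

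### 5.2. Estimates for the kernels.

The local counterpart of $\mathcal I(L_j-L_{j+1})$ is $H_j=\mathcal I(K_j-K_{j+1})$. It vanishes outside $B$, and it is comparable with $K_j$ in the following sense.

**LEMMA 2.** *There are constants $C_0\ge1$ and $C$, independent of $\kappa$, such that for all large $j$:*

A. *$K_{j+1}\le C_0K_j$, $\ 0\le H_j\le C_0K_j$, and $|\nabla H_j|\le C_0K_j$.*

B. *$K_j\le C\,t_j^5H_j+C\,1_B/Z_j$.*

PROOF. Write $t=t_j$ and $t'=t_{j+1}$, so that $t+1\le t'\le8t$. Regard the kernels as functions of the radius $r\in[0,1]$. The ratio
$$K_{j+1}/K_j=e^{(t'-t)b}Z_j/Z_{j+1}$$
decreases in $r$, and by (3) it is at most $C$ at $r=0$. So $K_{j+1}\le CK_j$, and $K_j-K_{j+1}$ changes sign once, from negative to positive. Since its integral is zero,
$$-H_j'(r)=r^{1-d}\int_r^1(K_j-K_{j+1})\,v^{d-1}dv=r^{1-d}\int_0^r(K_{j+1}-K_j)\,v^{d-1}dv\ \ge0 .$$
Thus $H_j$ is nonnegative and nonincreasing.

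For $r\le t^{-1/2}$, the last expression is at most $K_{j+1}(0)\le CK_j(r)$. For $r\ge t^{-1/2}$, use the first expression, the inequality $b(v)-b(r)\le-(v^2-r^2)/2$ for $v\ge r$, and the substitution $v=ru$:
$$-H_j'(r)\le K_j(r)\,r\int_1^\infty u^{d-1}e^{-(u^2-1)/2}\,du\le CK_j(r).$$
Since $K_j$ is nonincreasing, integration from $r$ to $1$ gives $H_j\le CK_j$. This proves part A.

By (3), $\bar b=\int bK_j\ge1-C/t$. By Jensen's inequality, $Z_{j+1}/Z_j\ge e^{(t'-t)\bar b}$. Choose $r_0=C_1t^{-1/2}$, with $C_1$ so large that $b\le\bar b-1/t$ for $r\ge r_0$. Then
$$K_j-K_{j+1}\ge(1-e^{-1/t})K_j\ge K_j/(2t)\qquad(r\ge r_0).$$
Put $h=t^{-2}$, and take $j$ so large that $r_0\le1-2h$. For $r_0\le r\le1-2h$ we have $b(r)-b(r+2h)\le2/t$, and therefore
$$H_j(r)\ge\int_r^{r+h}\!\!\int_u^{u+h}(K_j-K_{j+1})(v)\,dv\,du\ge\frac{h^2}{2t}K_j(r+2h)\ge c\,t^{-5}K_j(r).$$
For $r<r_0$, use $H_j(r)\ge H_j(r_0)$ and $K_j(r_0)\ge cK_j(0)$. For $r>1-2h$, we have $tb\le2$, so $K_j\le C/Z_j$. This proves part B. □

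We now fix $\kappa=1/(18C_0)$. Put
$$e_j=q_j-H_j*\mu .$$
By (2), (4) and (5),
$$|e_j|+|\nabla e_j|+|\Delta e_j|\le Cm/Z_j=Ce^{-j^2}\tau_j.$$
Hence, by (2) and (3), if $J$ is large, then for all $j\ge J$,
$$|e_j|+|\nabla e_j|+|\Delta e_j|\le\kappa\tau_j,\qquad|\nabla\tau_j|+|\Delta\tau_j|\le\kappa\tau_j,\qquad\tau_{j+1}\le\tau_j/2. \tag{7}$$

### 5.3. Positivity and locality.

The next lemma is the heart of the proof. It concerns every measure $\nu$ below $\mu$, while $e_j$ and $\tau_j$ are still computed from $\mu$. Convexity enters as it does in Kato's inequality (Kato, 1972).

**LEMMA 3.** *Let $0\le\nu\le\mu$, and put*
$$w_j=K_j*\nu,\qquad z_j=\frac{H_j*\nu+e_j}{\tau_j},\qquad s_n^\nu=w_n+\sum_{J\le j<n}\Delta[\tau_j\Psi(z_j)].$$
*If $J$ is large enough, depending on $d$ only, then for all $n\ge J$, $s_n^\nu\ge0$ almost everywhere, and $\int s_n^\nu$ is the total mass of $\nu$.*

PROOF. The functions $\tau_j\Psi(z_j)$ are periodic and have Lipschitz gradients. Their Laplacians therefore integrate to zero, which gives the statement about the mass. Also, (6) applies to them almost everywhere.

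Fix a point $x$. We first show that clipping, once begun, is complete at the next index:
$$z_j>1\quad\Longrightarrow\quad w_j\ge\frac{\tau_j}{2C_0}\ \text{ and }\ z_{j+1}\ge2. \tag{8}$$
If $z_j>1$, then $H_j*\nu\ge\tau_j/2$ by (7). Lemma 2A gives the first conclusion. For the second, put
$$M_j=\frac{Z_jw_j(x)}{m(x)}=\int e^{t_jb(x-y)}\,\frac{(\omega1_B)(x-y)\,\nu(dy)}{m(x)} .$$
The measure in this integral does not depend on $j$, and by (2) its mass is at most $1$. By Hölder's inequality, $M_{j+1}\ge M_j^{t_{j+1}/t_j}$. Now $M_j\ge e^{j^2}/(2C_0)\ge1$ and $t_{j+1}/t_j\ge1+3/j$. Hence
$$M_{j+1}\ge c\,e^{j^2+3j}=c\,e^{j-1}e^{(j+1)^2}.$$
By Lemma 2B and (2), for large $j$,
$$\frac{Z_{j+1}\,(H_{j+1}*\nu)}{m}\ge\frac{M_{j+1}-C}{C\,t_{j+1}^5}\ge3e^{(j+1)^2}.$$
So $z_{j+1}\ge3-\kappa\ge 2$, which proves (8).

Put $\alpha_j=\Psi'(z_j)\in[0,1]$. Since $\Psi''$ is supported in $[1,2]$,
$$0\le z\Psi'(z)-\Psi(z)=\int_{-\infty}^zu\Psi''(u)\,du\le2\Psi'(z).$$
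The last term of (6) is nonnegative, and $\Delta(H_j*\nu)=w_j-w_{j+1}$. With (7), this gives
$$s_n^\nu\ge w_n+\sum_{J\le j<n}\alpha_j(w_j-w_{j+1})-3\kappa\sum_{J\le j<n}\alpha_j\tau_j . \tag{9}$$

If all these $\alpha_j$ vanish, the right side is $w_n\ge0$. Otherwise, let $i$ be the first index with $\alpha_i>0$. By (8), $\alpha_j=1$ for all $j>i$. The first two terms on the right of (9) then telescope to
$$\alpha_iw_i+(1-\alpha_i)w_{i+1}.$$
By (8), applied at $i$ and $i+1$, this is at least $\Theta/(2C_0)$, where $\Theta=\alpha_i\tau_i+(1-\alpha_i)\tau_{i+1}$. By (7),
$$\sum_j\alpha_j\tau_j\le\alpha_i\tau_i+2\tau_{i+1}\le3\Theta.$$
Hence $s_n^\nu\ge\Theta/(2C_0)-9\kappa\Theta=0$. □

PROOF OF THEOREM 3. We first bound the terms of the series. At a point where $q_j\ge2\tau_j$, we have $\varphi_j=\frac32\Delta\tau_j$. At any other point, (7) gives $-\kappa\le q_j/\tau_j\le2$ and $H_j*\mu\le3\tau_j$. By Lemma 2B, $K_j*\mu\le Ct_j^5\tau_j$ there. By Lemma 2A and (7),
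$$|\nabla q_j|+|\Delta q_j|\le Ct_j^5\tau_j.$$
In both cases, (6) for $\psi$ yields
$$|\varphi_j|\le Ct_j^{10}\tau_j=Cj^{30}\tau_j.$$
Since $\tau_{j+1}\le\tau_j/2$, the series converges uniformly to a continuous function, and $|s-S_n|\le Cn^{30}\tau_n$. Since $|L_J|\le C\omega$, we also have $s\le Cm$. This proves part B.

For $\nu=\mu$ we have $z_j=q_j/\tau_j$. From $\psi(z)=z-\Psi(z)$ and $\Delta q_j=f_j-f_{j+1}$ we obtain
$$S_n-s_n^\mu=(L_n-K_n)*\mu .$$
By (4), this tends to zero uniformly. So $s_n^\mu\to s$ uniformly, and by Lemma 3, $s$ is a probability density.

Let $A$ be closed, let $\eta>0$, and let $\nu$ be the restriction of $\mu$ to $A^{1+\eta}$. The kernels $K_j$ and $H_j$ vanish outside $B$. Hence their convolutions with $\mu$ and with $\nu$ agree on the open $\eta$-neighborhood of $A$, and $s_n^\mu=s_n^\nu$ almost everywhere there. By Lemma 3,
$$\int_As_n^\mu=\int_As_n^\nu\le\int s_n^\nu=\mu(A^{1+\eta}).$$
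Let $n\to\infty$ and then $\eta\downarrow0$. This proves part A.

By (1) and Lemma 1, the algorithm is an $\varepsilon$-generator. For $t\ge J^3+1$, let $n$ be the largest integer with $n^3+1\le t$. Then $n^3\ge t-Ct^{2/3}$, and by (3),
$$\mathbf P\{\varepsilon N>t\}\le2\int R_n\le Cn^{30+3d/2}e^{n^2-n^3}\le\exp(-t+Ct^{2/3}).$$
Smaller $t$ are covered by increasing $C$. Finally, at most $(2N+1)^d$ coefficients are requested. □

### 5.4. Exact variates with exponential tails.

The densities of Theorem 3 for different accuracies can be linked into one chain.

**THEOREM 4.** *Let $0<\eta<1/6$ and $\varepsilon_i=\eta^i$. There is an exact generator on $\mathbb T^d$ with accuracies $\varepsilon_i$ such that*
$$\mathbf P\{\varepsilon_iN_i>t\}\le C_i\,e^{-(1-6\eta)t}\qquad(t\ge1),$$
*where $C_i$ depends on $i$, $\eta$ and $d$, but not on $\mu$.*

PROOF. Apply Theorem 3 with accuracy $(1-5\eta)\varepsilon_i$. Partition the torus into finitely many cubes of diameter at most $\eta\varepsilon_i$, and move the mass of each cube to its center. The resulting probability vector $p_i$ can be coupled with $\mu$ within distance $\rho_i=(1-4\eta)\varepsilon_i$. So $p_{i-1}$ and $p_i$ have a coupling carried by the pairs at distance at most $\rho_{i-1}+\rho_i$. Call these pairs *allowed*.

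A Markov chain built from such couplings converges. Its limit has law $\mu$, and lies within
$$\rho_i+2\sum_{j>i}\rho_j=\rho_i\,\frac{1+\eta}{1-\eta}\le\varepsilon_i$$
of its $i$-th state. It remains to select couplings that can be computed.

Fix $i\ge1$. By Theorem 3B and numerical integration, the coefficients with $|k|\le n$ give approximations to $p_{i-1}$ and $p_i$ with total $\ell_1$ error at most
$$\delta_n=C_i\,e^{-(1-6\eta)\varepsilon_in}.$$
Let $\Pi_n$ be the set of nonnegative matrices on the allowed pairs whose marginals are within $\delta_n$ of these approximations. It contains every true coupling on the allowed pairs.

By Hoffman (1952), the distance to the solution set of a feasible linear system is at most a constant times the residual, and the constant depends only on the matrix of the system. So every member of $\Pi_n$ is within $C_i\delta_n$ of a true coupling, and hence of $\Pi_{n+1}$. Choose $\pi_1\in\Pi_1$, and let $\pi_{n+1}$ be an $\ell_1$-nearest point to $\pi_n$ in $\Pi_{n+1}$, making all choices by a fixed rule. Then $\pi_n$ converges to a true coupling $\pi$, and $\|\pi-\pi_n\|_1\le C_i\delta_n$.

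Given $Y_{i-1}=y$, apply the series method to $\pi(y,\cdot)$, with counting measure and $g=1$. By Lemma 1, averaged over $y$, the index exceeds $n$ with probability at most $C_i\delta_n$. Generate $Y_0$ from $p_0$ in the same way, and sum over the steps up to $i$. □

## 6. LOWER BOUNDS.

Call a generator **linear** if its output law for a mixture $a\mu+(1-a)\nu$ is the same mixture of its output laws for $\mu$ and $\nu$. Each stage of the generator of section 3 has this property.

**THEOREM 5.** *Consider any $\varepsilon$-generator on $\mathbb T^d$, where $0<\varepsilon\le1$.*

A. *For every $t\ge1$, there is a $C^\infty$ density for which*
$$\mathbf P\{\varepsilon N>t\}\ge\frac1{400}\,t^{-3/2}e^{-(1+\varepsilon^2)t}.$$

B. *For the uniform density, at least $c\varepsilon^{-d}-1$ coefficients are requested, with probability one.*

C. *If the generator is linear, then $\sup_\mu\mathbf P\{N>n\}$ is not $O(e^{-an})$ for any $a>0$.*

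*Parts A and B hold even if the generator is required to work only for $C^\infty$ densities.*

Letting $\varepsilon\downarrow0$ in part B shows that no algorithm returns an exact variate for every $C^\infty$ density after finitely many requests.

PROOF. We use the following observation throughout. If two measures give the same answers to the requests made in a run, then the same uniform variates produce the same run for both.

*Part A.* Let $n$ be odd and $0<a'<\pi/2$. Put $D(z)=T_n(\cos z/\cos a')$, where $T_n$ is the Chebyshev polynomial. Modulo $2\pi$, $D$ has exactly $2n$ zeros. They are simple and lie in $(a',\pi-a')\cup(\pi+a',2\pi-a')$. Let $\sigma$ put mass $1/D'(x)$ at each zero $x$. At these zeros,
$$|D'(x)|=\frac{n|\sin x|}{\sqrt{\cos^2a'-\cos^2x}}\ge n,$$
so $\sigma$ has total variation at most $2$.

For $|k|<n$, the function $e^{ikz}/D(z)$ tends to zero as $|\operatorname{Im}z|\to\infty$. The residue theorem on a period strip shows that the coefficients of $\sigma$ vanish for $|k|<n$.

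Now apply the residue theorem to $1/D$ on the strip $0<\operatorname{Re}z<\pi$, and use $D(\pi+iy)=-D(iy)$. Define $a_0>0$ by $\cosh a_0=\sec a'$. Since $\cosh y\cosh a_0\le\cosh(|y|+a_0)$,
$$|\sigma((0,\pi))|=\frac1\pi\int_{-\infty}^\infty\frac{dy}{T_n(\cosh y\cosh a_0)}\ge\frac{2e^{-na_0}}{\pi n}=:\delta. \tag{10}$$
The positive and negative parts of $\sigma$ have equal mass, at most $1$. After normalization they are probability measures with the same coefficients for $|k|<n$, and their masses on $(0,\pi)$ differ by at least $\delta$.

Given $t$, put $q=\max(1,\lfloor1/(\varepsilon\sqrt t)\rfloor)$ and $a=q\varepsilon$. Then
$$\frac1{2\sqrt t}\le a\le\max\Big(\varepsilon,\frac1{\sqrt t}\Big)\le1.$$
Let $n$ be the least odd integer exceeding $t/a$. Since $\sec u\le1+u^2$ on $[0,1]$, we can choose $a'>a$ so close to $a$ that $a_0=\int_0^{a'}\sec u\,du\le a+a^3/2$. Then
$$n\le4t^{3/2},\qquad na_0\le(1+\varepsilon^2)t+4,$$
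so $\delta$ exceeds the bound in part A.

Lift the two measures under $x\mapsto qx$, sharing each atom equally among its $q$ preimages. The lifts have equal coefficients for $|k|<qn$, and $qn>t/\varepsilon$. They are carried by two closed sets $A$ and $A'$ at distance greater than $2\varepsilon$, and their masses on $A$ differ by at least $\delta$. These properties survive convolution with a sufficiently narrow smooth density, with $A$ and $A'$ slightly enlarged. They also survive taking the product with the uniform distribution on $\mathbb T^{d-1}$.

For each of the two resulting densities, $\mathbf P\{Y\in A^\varepsilon\}$ must equal the mass of $A$. The two runs agree unless $\varepsilon N>t$. Hence $\mathbf P\{\varepsilon N>t\}\ge\delta$.

*Part B.* Let $v\le C\varepsilon^d$ be the normalized volume of a ball of radius $3\varepsilon$. Let $S$ consist of $0$, the requested frequencies, and their negatives. It suffices to show that $2v|S|\ge1$ almost surely.

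Suppose not. Then there are a fixed $S$ with $2v|S|<1$ and a point $y$ such that, with positive probability, the run has this $S$ and its output is within $\varepsilon$ of $y$. Let $O$ be the open ball of radius $3\varepsilon$ about $y$.

We claim that some probability measure on the complement of $O$ has zero coefficients on $S\setminus\{0\}$. Otherwise, by separation of convex sets, there is a real trigonometric polynomial $p$ with frequencies in $S\setminus\{0\}$ that is negative off $O$. With normalized volume,
$$\|p\|_1=2\int p_+\le2v\|p\|_\infty\le2v|S|\,\|p\|_1<\|p\|_1,$$
which is absurd. This proves the claim.

Convolve that measure with a smooth density supported in a ball of radius $\varepsilon/2$. The result agrees with the uniform density on $S$, and has no mass within $2\varepsilon$ of $y$. Yet its output is within $\varepsilon$ of $y$ with positive probability. This contradicts (1).

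*Part C.* Consider measures on the circle $\mathbb T\times\{0\}$, and put $\delta_n=\sup_\mu\mathbf P\{N>n\}$. Let $\phi(x)$ be the probability that $\operatorname{dist}(Y,0)\le\varepsilon$ when $\mu$ is the unit mass at $x$. Then $\phi(0)=1$, and $\phi(x)=0$ for $2\varepsilon<|x|\le\pi$.

By linearity, $|\int\phi\,d(\mu-\nu)|\le\delta_n$ whenever $\mu$ and $\nu$ are finitely supported probability measures with the same coefficients up to order $n$. By finite-dimensional duality, on every finite set $\phi$ is within $\delta_n$ of a trigonometric polynomial of degree $n$. By compactness, the same holds on the whole circle. If $\delta_n=O(e^{-an})$, then Bernstein's theorem on exponential approximation shows that $\phi$ is real analytic. But $\phi$ vanishes on an arc and $\phi(0)=1$. □

## 7. MOMENTS.

Let $X=(X_1,\ldots,X_d)$ take values in $[-1,1]^d$, and suppose that its mixed moments $\mathbf E\prod_lX_l^{\alpha_l}$ can be requested. Now $N$ denotes the largest Euclidean length of a requested multi-index $\alpha$.

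**THEOREM 6.** *The generators and cost bounds of Theorems 1, 2, 3C and 4 carry over to all distributions on $[-1,1]^d$ given through their moments, with $d=1$ in Theorem 2. Conversely, for $0<\varepsilon<1$, every $\varepsilon$-generator and every odd $n$, some distribution has*
$$\mathbf P\{N\ge n\}\ge\frac{e^{-n\operatorname{artanh}\varepsilon}}{\pi n}.$$

PROOF. Put $\Theta_l=\pm\arccos X_l$, with independent fair signs. The Fourier coefficients of $\Theta$ are
$$c_k=\mathbf E\prod_{l=1}^dT_{|k_l|}(X_l).$$
Each is a linear combination of the moments with $\alpha_l\le|k_l|$ for all $l$. Run a generator for $\Theta$, and take the cosine of each coordinate of the output. This map does not increase distances, and it sends $\Theta$ to $X$.

For the converse, take the two measures in (10), with $\sin a'$ slightly larger than $\varepsilon$, and map them by $x\mapsto(\sin x,0,\ldots,0)$. The images have the same moments for $|\alpha|<n$. Their first coordinates avoid $(-\sin a',\sin a')$, and their masses on the positive side differ by at least $\delta$. Since $a_0=\operatorname{artanh}(\sin a')$, the argument of Theorem 5A gives the bound. □

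Two matters are not settled here. We have not treated moment sequences with unbounded support. Also, for $d\ge2$, we do not know whether the constant in Theorem 4 can be made independent of $i$, as it can on the circle by Theorem 2.
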